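# From the bar to the rope: small virtual nonholonomic constraints for almost global stabilization and energy injection in a class of frictionless systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider frictionless mechanical systems with any number of passive revolute joints and at least one actuator. Our assumption concerns the system obtained by locking the actuators: the holding torque varies along every nonconstant motion, and every equilibrium is linearly controllable. The target may be any equilibrium or regular energy level of the locked system, or any of its closed orbits that some smooth feedback stabilizes exponentially. We prove that a single smooth virtual nonholonomic constraint of arbitrarily small amplitude, enforced by smooth static feedback, makes the target exponentially stable and attractive from almost every initial state. Another such constraint drives the energy to infinity from almost every state. The assumption holds, for all masses and lengths, for a point-mass acrobot hanging from a bar or from a point-mass rope with any number of links. These are existence results, and they give no bound on the duration of the manoeuvre.

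## I. Introduction

A gymnast on a horizontal bar has one passive joint, at the hands. A gymnast on a trapeze has two, and one hanging from a rope has many. In each case the passive joints can be influenced only by changing the shape of the body.

Moran-MacDonald, Maggiore and Wang [1] modelled the first situation by an acrobot. They made the hip angle a function of the momentum about the bar, $q_a=\bar q_a\arctan(Ip_u)$. A relation of this kind, enforced by feedback, is a virtual nonholonomic constraint (VNHC). For small $|I|$, they proved that their constraint injects or dissipates energy on compact sets of oscillations and, under an integral condition, on compact sets of rotations. Their analysis does not cover the passage from oscillations to rotations, or initial states off the constraint manifold. Regulation is approximate, needs a switching supervisor, and does not select the direction of rotation.

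Behind that work lies a general question. Can one fixed relation between the actuated joints and the passive state carry out an entire manoeuvre, from almost any initial state, however many joints are passive?

**Contributions of this article:** We give a positive answer for frictionless systems with revolute passive joints, under Assumption 1 on the torque that holds the actuators locked.

Theorem 1 shows that a single smooth VNHC of arbitrarily small amplitude stabilizes a motion of the locked system, exponentially near that motion and almost globally in the full state space. The target can be any equilibrium, any regular energy level, or any closed orbit that is locally exponentially stabilizable. Theorem 2 gives a VNHC that injects unbounded energy from almost every state. Theorem 3 treats orbits generated by a virtual holonomic constraint (VHC) with Lagrangian dynamics, under the corresponding assumption and with a conclusion on the constraint manifold only.

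We verify Assumption 1 for the acrobots of [1], hanging from a bar or from a point-mass rope with any number of links, and for the point-mass $N$-link pendulum on a cart. We also show that it holds for generic perturbations of the potential. In particular, one VHNC at the hip swings up and balances the acrobot together with its rope. Our constraints differ from the arctangent law, and we make no new claim about that law.

**Related literature:** VNHCs of relative degree two were introduced for walking robots in [2] and developed in [3]. The stabilization of a given velocity constraint is studied in [4]. The closest existence theorem we know is due to Compton et al. [5]. Near a linearly controllable equilibrium they construct a constraint with stable zero dynamics, and they enlarge its basin by learning.

For closed orbits, the VHC methods of [6], [7] give local stability with degree of underactuation one. In that setting, [8] obtains a guaranteed basin with a hybrid controller. Immersion and invariance [9] and energy pumping and damping [10] require the solution of partial differential equations. Approximate solutions are learned in [11], with stability checked numerically.

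Almost global swing-up without switching is known for a single pendulum [12], [13]. For the double pendulum, a recent design switches to a local stabilizer [14]. Compared with these works, Theorem 1 allows any degree of underactuation, is almost global, and uses one static constraint. In return, it does not give a closed formula for that constraint.

The proofs use several established ideas: Rantzer's density functions [15], their use in blending controllers [16], Jurdjevic–Quinn damping [17], the correction of the energy to a strict Lyapunov function [18], and Hahn–Banach duality with invariant measures in the manner of Sullivan [19]. A VNHC raises two further difficulties. It enters the constrained dynamics nonlinearly and through its own derivative. It must also be enforced from states where its decoupling matrix may be singular.

**Paper organization:** Section II formulates the problem. Section III gives a normal form and shows how small VNHCs are enforced. Section IV states the main results, and Section V verifies their assumption in examples. Section VI contains the proofs, and Section VII concludes.

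**Notation:** Smooth means $C^\infty$. We write $\mathbb T^d$ for the $d$-torus, $\mathbb J$ for the standard symplectic matrix, $L_X$ for the Lie derivative along $X$, and $\langle p\rangle=(1+|p|^2)^{1/2}$. The sum of the norms of the derivatives of $\omega$ of orders $0,\dots,j$ at a point is $[\omega]_j$. The letter $C$ denotes constants that may change from line to line.

## II. Problem Formulation

Let $q=(q_u,q_a)\in\mathbb T^d\times\mathbb R^k$, with $d,k\ge1$. Actuated angles are treated as real numbers. The Lagrangian is $\mathcal L=\frac12\dot q^{\mathsf T}M(q)\dot q-V(q)$, with $M,V$ smooth and $M$ positive definite. The dynamics are

$$\frac{d}{dt}\frac{\partial\mathcal L}{\partial\dot q_u}-\frac{\partial\mathcal L}{\partial q_u}=0,\qquad \frac{d}{dt}\frac{\partial\mathcal L}{\partial\dot q_a}-\frac{\partial\mathcal L}{\partial q_a}=\tau. \tag{1}$$

Put $a=q_a$ and $v=\dot q_a$, and let $p=M_{uu}\dot q_u+M_{ua}v$ be the unactuated momentum. The passive state is $z=(q_u,p)\in Z:=\mathbb T^d\times\mathbb R^d$, and the full state is $(z,a,v)$.

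Holding $a\equiv0$ gives the *locked system* $\dot z=X(z):=\mathbb J\nabla E(z)$, where

$$E(z)=\tfrac12p^{\mathsf T}M_{uu}^{-1}(q_u,0)\,p+V(q_u,0).$$

Sublevel sets of $E$ are compact, so the flow $\phi_t$ of $X$ is complete. The input $\tau=G(z)$ that maintains $a\equiv0$ is the *holding torque*.

Given a compact invariant set $\gamma$ of $X$, let $\hat\gamma=\{z\in\gamma,\ a=v=0\}$. We seek a relation $a=f(z)$, with $f$ as small as desired, and a smooth feedback enforcing it, such that $\hat\gamma$ is exponentially stable and attracts almost every state. We also seek a relation for which $E\to\infty$.

## III. Preliminaries on VNHCs

### A. Adapted Coordinates

Let $\psi_a$ be the time-one map of the vector field $-(M_{uu}^{-1}M_{ua})(\cdot,0)\,a$ on $\mathbb T^d$. The global change of coordinates $q_u=\psi_a(\tilde q_u)$ preserves the form (1), the locked system and the holding torque. At $a=0$ it gives $\dot q_u=\dot{\tilde q}_u-M_{uu}^{-1}M_{ua}v$, which removes the cross term of the kinetic energy. We use these coordinates from now on, so that

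$$M_{ua}(q_u,0)=0. \tag{2}$$

For the equal-link acrobot of [1], $\tilde q_u=q_u+\frac25q_a$. In the original coordinates, $a=f(z)$ is a relation between $q$ and the unactuated momentum.

As in the theory of moving constraints [20], consider the Routhian

$$\mathcal R(z,a,v)=\tfrac12(p-M_{ua}v)^{\mathsf T}M_{uu}^{-1}(p-M_{ua}v)-\tfrac12v^{\mathsf T}M_{aa}v+V.$$

Equations (1) read $\dot z=\mathbb J\nabla_z\mathcal R$ and $\tau=\nabla_a\mathcal R-\frac d{dt}\nabla_v\mathcal R$. By (2), $\nabla_v\mathcal R(z,0,0)=0$, and hence $G=\nabla_a\mathcal R(z,0,0)$. A globally invertible feedback transformation makes $u=\ddot q_a$ the input [21]. We obtain

$$\dot z=\Phi(z,a,v)=X(z)+g(z)a+Q(z,a,v),\qquad \dot a=v,\qquad \dot v=u. \tag{3}$$

Here $g$ has columns $g_i=\mathbb J\nabla G_i$, and $Q$ vanishes to second order at $a=v=0$. Since $\Phi$ is a polynomial of degree at most two in $p$, for $|a|,|v|\le1$ we have

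$$|\partial_a\Phi|\le C\langle p\rangle^2,\quad |\partial_v\Phi|\le C\langle p\rangle^2(|a|+|v|),\quad |\Phi-X|\le C\langle p\rangle^2(|a|+|v|^2). \tag{4}$$

### B. Enforcing Small Constraints

**Definition 1.** A smooth map $f:Z\to\mathbb R^k$ defines an *$\varepsilon$-VNHC* if there is an open set $\mathcal O\subset\{|a|,|v|<\varepsilon\}$ with two properties. The output $a-f(z)$ has vector relative degree $\{2,\dots,2\}$ on $\mathcal O$. The subset of $\mathcal O$ where this output and its time derivative vanish is a graph over all of $Z$,

$$\Gamma=\{a=f(z),\ v=v_f(z)\}.$$

A feedback *enforces* the VNHC if $\Gamma$ is invariant, all solutions exist for $t\ge0$, and $a-f(z)$ and $v-v_f(z)$ tend to zero exponentially along each solution.

The *constrained dynamics* are $\dot z=Y_f(z)$, where

$$Y_f=\Phi(z,f,v_f),\qquad v_f=Df\;\Phi(z,f,v_f). \tag{5}$$

A property holds for *almost every initial state* if the exceptional set is null in the state space and its intersection with $\Gamma$ is null in $\Gamma$.

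**Lemma 1.** *For all $c_\star,\varepsilon>0$ there is $\varepsilon_0>0$ such that every smooth $f$ satisfying*

$$\langle p\rangle^2|Df|\le c_\star,\qquad |f|+|L_Xf|\le\varepsilon_0 \tag{6}$$

*defines an $\varepsilon$-VNHC enforced by a smooth static feedback. Moreover:*

*(a) $v_f(z)$ is a smooth function of $(z,f(z),Df(z))$, and $|v_f|\le C(|f|+|L_Xf|)$. On $\mathcal O$, $|Df\,\partial_v\Phi|\le\frac12$.*

*(b) There are global coordinates $(z,e)$ in which $\Gamma=\{e=0\}$ and, on $\mathcal O$, $\dot e=Ae$ with $A$ Hurwitz.*

*(c) Along every solution, $e\to0$ and $\langle p\rangle^2|\dot z-Y_f(z)|=O(\exp(-t))$.*

*Proof.* Let $\operatorname{sat}:\mathbb R^k\to\mathbb R^k$ be smooth and equal to the identity on the unit ball, with $|\operatorname{sat}|\le2$ and $|D\operatorname{sat}|\le1$. For $r\le\min(\varepsilon,\frac12)$ and $\lambda>5$, to be fixed below, put $\varepsilon_0=r^2/\lambda$ and $\mathcal O=\{|a|<r^2,\ |v|<r\}$. Define

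$$\Theta=Df(z)\,\Phi\big(z,\,r^2\operatorname{sat}(a/r^2),\,r\operatorname{sat}(v/r)\big),\qquad e_1=a-f(z),\qquad e_2=v-\Theta.$$

By (4) and (6),

$$|\Theta|\le C_1r^2,\qquad |\partial_v\Theta|\le C_1r,\qquad|\partial_a\Theta|\le C_1,$$

where $C_1$ depends only on the system and on $c_\star$. Require $C_1r\le\frac12$. Then $v\mapsto e_2$ is a diffeomorphism of $\mathbb R^k$, so $(z,e)$ are global coordinates. The set $\{e=0\}$ is a graph contained in $\mathcal O$.

On $\mathcal O$ the saturations are inactive and $e_2=\dot e_1$. Thus $f$ defines an $\varepsilon$-VNHC. The implicit function theorem and the bound $|v_f|\le2|\Theta(z,f,0)|$ give (a).

The input enters $\dot e_2$ through the invertible matrix $I-\partial_v\Theta$. Choose the smooth feedback for which

$$\dot e_2=-\lambda^2e_1-2\lambda e_2$$

everywhere. This gives (b). The vector $x=(\lambda a,e_2)$ satisfies

$$\dot x=\lambda\begin{bmatrix}0&I\\-I&-2I\end{bmatrix}x+\lambda\begin{bmatrix}\Theta\\ \lambda f\end{bmatrix}. \tag{7}$$

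Hence $a$ and $v$ are bounded on the maximal interval of existence.

Let $H=\mathcal R(z,a,0)$. The difference $\mathcal R-H$ is affine in $p$ and vanishes at $v=0$. For bounded $(a,v)$ it follows that

$$|\dot H|=|\partial_aH\,v+d_zH\,\mathbb J\nabla_z(\mathcal R-H)|\le C|v|\langle p\rangle^2. \tag{8}$$

After adding a constant, $H$ is comparable to $\langle p\rangle^2$. Solutions therefore exist for all $t\ge0$.

By (7), $\limsup|x|\le C_2r^2$, with $C_2$ depending only on $C_1$. Choose $\lambda>C_2$ and $(C_1+C_2)r<1$. Then every solution eventually stays in $\mathcal O$, and $|e|=O(\exp(-5t))$. Taking $r$ small enough, (8) also gives $\langle p\rangle=O(\exp t)$. Finally, $|v-v_f|\le2|e_2|+2C_1|e_1|$, so (4) yields $|\dot z-Y_f|\le C\langle p\rangle^2|e|$ on $\mathcal O$. This proves (c). ∎

The next lemma extends the density argument of [15] to solutions starting off $\Gamma$.

**Lemma 2.** *Consider the closed loop of Lemma 1. Let $K\subset Z$ be compact, and let $\rho$ be smooth and positive near $K$, with $\operatorname{div}(\rho Y_f)>0$ on $K$. Then, for almost every initial state, $z(t)\notin K$ at arbitrarily large times.*

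*Proof.* Write $\dot z=\tilde\Phi(z,e)$. For small $c>0$, the set $K\times\{|e|\le c\}$ lies in $\mathcal O$, and $\operatorname{div}_z(\rho\tilde\Phi)\ge c\rho$ on it. Let $\mathcal N$ be the compact set of states whose forward orbits stay in this set.

Fix $e(0)$. On the corresponding slice of $\mathcal N$, $e(t)$ does not depend on $z(0)$. Thus $z(0)\mapsto z(t)$ maps the slice injectively into $K$. By Liouville's formula, it multiplies the measure $\rho\,dz$ by at least $\exp(ct)$. Since $K$ has finite measure, every slice is null, including the one in $\Gamma$.

By Fubini's theorem $\mathcal N$ is null. Every exceptional state reaches $\mathcal N$ at some integer time, and preimages of null sets under the flow are null. ∎

**Comparison with the definition in [1]:** When $M$ depends on $q_u$, the second equation in (5) can be quadratic in $v_f$ and may have other solutions at large joint speeds. Definition 1 discards them. On $\mathcal O$, our feedback is the usual input-output linearizing controller. The saturations extend it to the whole state space.

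## IV. The Proposed VNHCs

Define $y:Z\to\mathbb R^k$ by $y_i=L_{g_i}E$. Along (3),

$$\dot E=y^{\mathsf T}a+O(|a|^2+|v|^2), \tag{9}$$

locally uniformly in $z$.

**Assumption 1.**

(a) Along no nonconstant solution of $\dot z=X(z)$ does $y$ vanish for all $t\in[0,1]$.

(b) At each equilibrium of $X$, the pair $(DX,g)$ is controllable.

Both parts can be read from the holding torque. Since $y=-L_XG$, part (a) says that $G$ is not constant along any such motion. For analytic systems the length of the interval is immaterial. Since $g=\mathbb J\,dG^{\mathsf T}$ and $(DX)^{\mathsf T}=-\mathbb J^{-1}DX\,\mathbb J$, part (b) says that the linearized locked system is observable from $G$.

### A. Stabilization, Dissipation and Regulation

**Definition 2.** A *target* is a set $\gamma\subset Z$ of one of these types:

(i) an equilibrium of $X$;

(ii) a nonempty union of connected components of a regular level set of $E$;

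(iii) a closed orbit of $X$ such that some smooth state feedback makes $\hat\gamma$ locally exponentially stable.

**Theorem 1 (almost global stabilization).** *Suppose that (1) satisfies Assumption 1. For every target $\gamma$ and every $\varepsilon>0$, there are an $\varepsilon$-VNHC with $\hat\gamma\subset\Gamma$ and a smooth static feedback enforcing it, such that:*

1. *all solutions are bounded for $t\ge0$;*
2. *$\hat\gamma$ is locally exponentially stable;*
3. *the solution from almost every initial state converges to $\hat\gamma$.*

*Proof.* See Section VI. ∎

Choosing a minimum of $E$ gives energy dissipation, and choosing a level set gives exact energy regulation. For closed orbits of the locked system, the theorem is an equivalence: under Assumption 1, an arbitrarily small VNHC achieves properties 1–3 if and only if some smooth feedback achieves property 2.

**Remark 1.** Assumption 1 is close to necessary. At an equilibrium, time reversal pairs each uncontrollable eigenvalue with its negative, because $E$ and $G$ are even in $p$. If (b) fails there, that equilibrium is not exponentially stabilizable by smooth feedback. Suppose next that the system is analytic and that (a) fails on a regular energy level. By (9), the linearization along the offending motion conserves the energy error for every input. No smooth feedback then stabilizes that level exponentially.

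**Remark 2.** For an equilibrium, "almost" cannot be removed, since the state space is not contractible. Dependence on momentum cannot be removed either. The constrained dynamics of a regular VHC are reversible, so they have no asymptotically stable equilibrium.

### B. Energy Injection

**Theorem 2 (unbounded energy injection).** *Suppose that (1) satisfies Assumption 1. For every $\varepsilon>0$, there are an $\varepsilon$-VNHC and a smooth static feedback enforcing it, such that $E(z(t))\to\infty$ for almost every initial state.*

*Proof.* See Section VI. ∎

### C. Orbits Generated by Holonomic Constraints

The locked posture can be replaced by a VHC, so that the target involves large motions of the actuated joints. Let $a(q)=0$ be a regular VHC of order $k$ whose constraint set is diffeomorphic to $\mathbb T^d$. Suppose that its constrained dynamics come from a Lagrangian on $\mathbb T^d$ of the form kinetic minus potential energy. Section VI-C puts the system in the form (3) near $a=0$, with $X$ the constrained dynamics of the VHC and $E$ their energy.

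**Theorem 3 (correction of a VHC).** *Suppose that these $X,g,E$ satisfy Assumption 1. For every target $\gamma$ and every $\varepsilon>0$, there is an $\varepsilon$-VNHC $a(q)=f(z)$ with $\hat\gamma\subset\Gamma$ such that, for its constrained dynamics, $\gamma$ is locally exponentially stable and attracts almost every point.*

*Proof.* See Section VI. ∎

## V. Examples

### A. The Acrobot on a Rope

Consider a planar rope of $N\ge0$ freely hinged, massless, rigid links in a uniform gravity field $\mathbf g\ne0$. It is anchored at $r_0=0$ and carries point masses $m_j>0$ at the link ends $r_1,\dots,r_N$. An acrobot is freely hinged at $r_N$, and only its hip is actuated. Thus $d=N+1$ and $k=1$, and $N=0$ is the bar. The locked posture is the straight one.

We use the parameters of [1]: masses $m_u,m_a$, torso length $l_u$, centres of mass at distances $l_{c_u},l_{c_a}>0$ along the links, and central inertias $J_u,J_a$. Put

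$$I_1=J_u+m_ul_{c_u}^2+J_a+m_a(l_u+l_{c_a})^2,\qquad I_2=J_a+m_al_{c_a}(l_u+l_{c_a}),$$

$$h_1=m_ul_{c_u}+m_a(l_u+l_{c_a}),\qquad h_2=m_al_{c_a}.$$

**Proposition 1.** *If $I_2h_1\ne I_1h_2$, Assumption 1 holds for every $N$ and for all rope masses and lengths.*

*Proof.* Let $\theta$ be the angle of the locked acrobot, $\mathbf t$ its unit axis and $\mathbf n$ its normal. Put $b_j=\mathbf n\cdot(\ddot r_j-\mathbf g)$. Link $j$ transmits a force $F_j=T_j(r_j-r_{j-1})$, with $T_j$ scalar. The moment balances about the hands and the hip, together with Newton's law, give

$$I_1\ddot\theta+h_1b_N=0,\qquad I_2\ddot\theta+h_2b_N=G,$$

$$\mathbf n\cdot F_j=\sum_{i=j}^Nm_ib_i+(m_u+m_a)b_N+h_1\ddot\theta. \tag{10}$$

Hence $G$ is a nonzero multiple of $\ddot\theta$. No $T_j$ vanishes identically, since otherwise the part beyond link $j$ would be in free fall forever.

Suppose that $G$ is constant on $[0,1]$. By analyticity it is constant for all time. Since $\dot\theta$ is bounded, $\ddot\theta=0$, and so $b_N=0$. If $b_j=\dots=b_N=0$ with $j\ge1$, then (10) and analyticity show that link $j$ is parallel to $\mathbf t$. Since $\ddot{\mathbf t}=-\dot\theta^2\mathbf t$, this gives $b_{j-1}=0$. By induction, all links are parallel to $\mathbf t$ and $\mathbf n\cdot\mathbf g=-b_0=0$. The motion is an equilibrium, which proves (a).

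At an equilibrium all links are vertical and every $T_j$ is nonzero. Take a solution of the linearized equations with $\delta G\equiv0$. Then $\delta\ddot\theta=\delta b_N=0$. If $\delta b_j=\dots=\delta b_N=0$ with $j\geq1$, then (10) shows that the angle of link $j$ has variation $\delta\theta$. Therefore $\delta b_j-\delta b_{j-1}$ is a multiple of $\delta\ddot\theta$, and vanishes. Finally, $0=\delta b_0=\pm|\mathbf g|\,\delta\theta$. All variations are zero, which proves (b). ∎

For point masses at the link tips, $I_2h_1-I_1h_2=m_um_al_ul_{c_a}^2>0$. For the physical robot of [1], $I_2h_1\approx2.78\times10^{-4}$ and $I_1h_2\approx2.25\times10^{-4}$ in SI units. Theorems 1 and 2 thus apply to the frictionless models of both.

On the bar, every oscillation of the locked acrobot, and every rotation in a prescribed direction, is a target of type (ii). On a rope, the equilibrium with all links upright is a target of type (i).

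### B. The Pendulum on a Cart

**Proposition 2.** *A planar chain of $N\ge1$ massless links with point masses at their ends, hinged to an actuated horizontal cart under gravity, satisfies Assumption 1 for all positive masses and lengths.*

*Proof.* With the notation above, $G$ is the horizontal component of $F_1$. It is the derivative of the chain's bounded horizontal momentum, so if it is constant it is zero. Since $T_1\not\equiv0$, the first link is then vertical and at rest. Hence $F_2$ has no horizontal component, and induction gives (a). At an equilibrium every $T_j$ is nonzero, and the same induction applied to first variations gives (b). ∎

### C. Generic Potentials

**Proposition 3.** *Suppose that $V(\cdot,0)$ has finitely many critical points, and that $M_{uu}^{-1}\nabla_{q_u}^2V$ has distinct eigenvalues at each. Then Assumption 1 holds for the potential $V+a_1\psi(q_u)$, for a residual set of $\psi\in C^\infty(\mathbb T^d)$.*

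*Proof.* The perturbation leaves $X$ unchanged and replaces $G_1$ by $G_1+\psi$. Part (b) holds if, at each equilibrium, $d_{q_u}(G_1+\psi)$ annihilates none of the eigenvectors of $M_{uu}^{-1}\nabla^2_{q_u}V$. This condition is open and dense.

A nonconstant motion has $p\ne0$ at some time in $(0,1)$. At such a state $\dot q_u\ne0$, so the linear map $\psi\mapsto(L_X^j\psi)_{j=1}^{2d+1}$ is onto. Near a compact set $K$ of such states, it is already onto on a fixed finite-dimensional space of functions. On any translate of that space, the equations

$$L_X^j(G_1+\psi)(z)=0,\qquad j=1,\dots,2d+1,$$

define a manifold of pairs $(z,\psi)$ of codimension $2d+1>\dim Z$. Its projection to the $\psi$ variable is null. The functions for which these equations have no solution in $K$ therefore form a dense set, which is also open. Exhausting $\{p\ne0\}$ by compact sets gives (a). ∎

## VI. Proofs of Theorems 1, 2 and 3

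We seek a constraint $f$ and a density $\rho$ with $\operatorname{div}(\rho Y_f)>0$. By Lemma 1(a), $Y_f-X-gf$ is a smooth function of $(z,f,Df)$ that vanishes to second order at $(f,Df)=0$. Since $\operatorname{div}X=0$, the linearization of $\operatorname{div}(\rho Y_f)$ at $(\rho,f)=(1,0)$ is

$$\ell(\sigma,\omega)=\operatorname{div}(\sigma X+g\omega).$$

The first lemma solves the linearized inequality on compact sets. The second treats the nonlinear inequality at high energy. Let $\bar R=\max V(\cdot,0)$. For $R>\bar R$, the set $\{E<R\}$ is connected and contains all equilibria.

**Lemma 3.** *Suppose that Assumption 1 holds. Let $R>\bar R$, $U=\{E<R\}$, and let $\mathcal B\subset U$ be open and nonempty. Let $b$ be continuous on $\bar U$ and positive on $\partial U$. There are smooth $\sigma,\omega$, compactly supported in $U$, such that $b+\ell(\sigma,\omega)>0$ on $\bar U\setminus\mathcal B$.*

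*Proof.* Suppose not. In $C(\bar U\setminus\mathcal B)$, the affine space of functions $b+\ell(\sigma,\omega)$ then misses the open cone of positive functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\mathsf m$ on $\bar U\setminus\mathcal B$ with

$$\int b\,d\mathsf m\le0,\qquad\int\ell(\sigma,\omega)\,d\mathsf m=0\quad\text{for all }\sigma,\omega.$$

By the first inequality, $\mathcal S=U\cap\operatorname{supp}\mathsf m$ is nonempty.

Let $F$ be one of $X,g_1,\dots,g_k$, with local flow $\psi_t$. For a test function $\sigma$, the function $\sigma_t=(\sigma\circ\psi_t)\det D\psi_t$ satisfies $\partial_t\sigma_t=\operatorname{div}(\sigma_tF)$. Thus $\int\sigma_t\,d\mathsf m$ is constant as long as the supports stay in $U$. It follows that $\mathcal S$ is invariant under these local flows.

Since $U$ is connected and $\mathcal S$ misses $\mathcal B$, the boundary $\Sigma$ of $\mathcal S$ in $U$ is nonempty. It is relatively closed, has empty interior, and is invariant under the same flows. The function $E$ attains a minimum on $\Sigma$, say at $z_0$.

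Every point $\phi_t(z_0)$ is also a minimizer. Differentiating $E$ along the flow of $g_i$ gives $y_i(\phi_t(z_0))=0$ for all $i$ and $t$. By Assumption 1(a), $z_0$ is an equilibrium.

The local flows of the fields $(\phi_t)_*g_i$ preserve $\Sigma$. Their values at $z_0$ are $\exp(tDX(z_0))g_i(z_0)$, and these span the tangent space by Assumption 1(b). Composing $2d$ such flows and applying the inverse function theorem gives an open subset of $\Sigma$. This is a contradiction. ∎

Next, define

$$W(z)=\int_0^1|y(\phi_tz)|^2dt,\qquad\Lambda(z)=\int_0^1(1-t)\,|y(\phi_tz)|^2dt.$$

Integration by parts gives $L_X\Lambda=W-|y|^2$. Under Assumption 1(a), $W>0$ away from equilibria. To a smooth function $\eta:\mathbb R\to\mathbb R$ we associate

$$\omega_\eta=\eta(E)\,y,\qquad\sigma_\eta=\eta'(E)\,\Lambda,\qquad\nu_\eta=\eta(E)\,\Lambda.$$

Direct computation gives

$$\ell(\sigma_\eta,\omega_\eta)=\eta'W+\eta\operatorname{div}(gy),\qquad L_X\nu_\eta+y^{\mathsf T}\omega_\eta=\eta W. \tag{11}$$

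**Lemma 4.** *Suppose that Assumption 1 holds, and let $R>\bar R$. There is a smooth $\eta>0$ with the following properties.*

*(a) The function $\langle p\rangle^2\big([\sigma_\eta]_1+[\nu_\eta]_1+[\omega_\eta]_2\big)$ is bounded, and $\ell(\sigma_\eta,\omega_\eta)<0$ on $\{E\ge R\}$.*

*(b) Let $0<|\mu|\le1$, and let $f$ be as in Lemma 1. At each point of $\{E\ge R\}$ where $f$ agrees with $\mu\omega_\eta$ to second order,*

$$\mu\,L_{Y_f}(E+\mu\nu_\eta)>0,\qquad\mu\operatorname{div}\big((1+\mu\sigma_\eta)Y_f\big)<0.$$

*Proof.* For smooth $\sigma,\nu$, put $J=[\sigma]_1+[\nu]_1+[f]_2$. Taylor's theorem and the compactness of sublevel sets give a continuous $c\ge1$ such that, wherever $c(E)J\le1$,

$$\big|\operatorname{div}((1+\sigma)Y_f)-\ell(\sigma,f)\big|+\big|L_{Y_f}(E+\nu)-L_X\nu-y^{\mathsf T}f\big|\le c(E)J^2. \tag{12}$$

There is also a continuous $c_0\ge1$, independent of $\eta$, such that $[\sigma_\eta]_1+[\nu_\eta]_1+[\omega_\eta]_2\le c_0(E)[\eta]_3$. Choose a continuous function $c_1$ of $E$ so large that, on $\{E\ge R\}$,

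$$c_1W\ge W+|\operatorname{div}(gy)|,\qquad c_1\ge c\,c_0\langle p\rangle^2,\qquad c_1W\ge2c\,c_0^2.$$

We claim that some smooth $\eta>0$ satisfies

$$\eta'\le-c_1\eta,\qquad c_1[\eta]_3^2\le\eta\qquad\text{on }[R,\infty). \tag{13}$$

For each integer $j>R$, let $\eta_j(E)=\exp(-A_j/(j-E))$ for $E<j$, and $\eta_j(E)=0$ otherwise. For large $A_j$, the function $\eta_j$ satisfies the first inequality. It also satisfies $c_1[\eta_j]_3^2\le B_j\eta_j$ on $[R,\infty)$ for some constant $B_j$. Take $\eta=\sum_j\epsilon_j\eta_j$, with $\epsilon_j>0$ so small that the series converges with all derivatives and $\sum_j\epsilon_jB_j\le1$. The Cauchy–Schwarz inequality gives (13).

Since $\eta\le[\eta]_3$, (13) implies $[\eta]_3\le1/c_1$. This gives the bound in (a), and shows that (12) applies to $\mu(\sigma_\eta,\nu_\eta,\omega_\eta)$. By (11), $\ell(\sigma_\eta,\omega_\eta)\le-\eta W$. The right side of (12) is at most $\mu^2c\,c_0^2\eta/c_1\le\mu^2\eta W/2$. Together with (11), this proves (b). ∎

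### A. Proof of Theorem 1

**Step 1: a local stabilizer for $\dot z=X+ga$.** Choose tubular coordinates $(\vartheta,\zeta)$ around $\gamma$, with $\vartheta\in\gamma$ and $\gamma=\{\zeta=0\}$. The normal bundle is trivial in all three cases; for a closed orbit this follows from the orientability of $Z$. We claim that there are smooth functions $\kappa=K(\vartheta)\zeta$ and $S=\zeta^{\mathsf T}P(\vartheta)\zeta$, with $P>0$, and a constant $\alpha>0$ such that

$$L_{X_\kappa}S\le-\alpha S\quad\text{near }\gamma,\qquad X_\kappa:=X+g\kappa. \tag{14}$$

In cases (i) and (iii), the transverse linearization of the $z$ equation in (3) is a constant or periodic system $\dot\zeta=A_\gamma(t)\zeta+B_\gamma(t)a$. Every initial state admits an input with $\int_0^\infty(|\zeta|^2+|a|^2)\,dt<\infty$. In case (i) this follows from Assumption 1(b). In case (iii) it follows by linearizing the exponentially stable closed loop.

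By linear-quadratic theory [22], the optimal cost is then $\zeta^{\mathsf T}P\zeta$, where $P$ is a constant or periodic positive definite solution of the Riccati equation. With $K=-B_\gamma^{\mathsf T}P$ we get $L_{X_\kappa}S\le-|\zeta|^2+O(|\zeta|^3)$, and hence (14).

In case (ii), take $\zeta=E-E(\gamma)$, $\kappa=-y(\vartheta)\zeta$ and $S=\exp(-2\Lambda(\vartheta))\zeta^2$. Then $L_{X_\kappa}S=(-2W(\vartheta)+O(|\zeta|))S$. Since $W>0$ on $\gamma$, (14) holds again.

**Step 2: a constraint supported near $\gamma$.** Fix a compact neighbourhood of $\gamma$ on which (14) holds, and an integer $m\ge1$ with $m\alpha\ge2+|\operatorname{div}X_\kappa|$ there. Let $\chi(s)=\exp(-1/(1-s))$ for $s<1$, and $\chi(s)=0$ otherwise. For small $\delta>0$, put $s=S/\delta^2$ and $\mathcal B=\{s<1\}$. Define

$$\rho_0=1+s^{-m}\chi(s),\qquad f_0=\beta(s)\kappa,\qquad\beta=\frac{\chi}{s^m+\chi},$$

with $\rho_0=1$ and $f_0=0$ outside $\mathcal B$. Then $f_0$ is smooth on $Z$, and $\rho_0$ is smooth on $Z\setminus\gamma$. We have

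$$\rho_0(X+gf_0)=X+(\rho_0-1)X_\kappa.$$

Using $\operatorname{div}X=0$, $\chi'\le0$ and (14), we obtain

$$\operatorname{div}\big(\rho_0(X+gf_0)\big)\ge2(\rho_0-1). \tag{15}$$

The right side of (15) vanishes to infinite order on $\partial\mathcal B$. We must show that it still dominates the contribution of $Q$.

In the following estimates, $C$ is independent of $\delta$. On $[0,1]$ we have $[\beta]_2\le C\sqrt\chi$. On $\mathcal B$ we have $|\zeta|\le C\delta$, $|Ds|\le C|\zeta|/\delta^2$ and $|D^2s|\le C/\delta^2$. Since $\gamma$ is invariant, $L_X\kappa=O(|\zeta|)$ and $L_XS=O(|\zeta|^2)$. Also

$$L_Xf_0=\beta'(s)\,\delta^{-2}(L_XS)\,\kappa+\beta(s)\,L_X\kappa.$$

It follows that

$$|f_0|+|L_Xf_0|\le C|\zeta|\sqrt\chi,\qquad|Df_0|+|DL_Xf_0|+\delta|D^2f_0|\le C\sqrt\chi. \tag{16}$$

Choose $c_\star$, independent of $\delta$, with $\langle p\rangle^2|Df_0|\le c_\star/2$. Take $\varepsilon_0$ from Lemma 1. For small $\delta$ we have $|f_0|+|L_Xf_0|\le\varepsilon_0/2$, so $v_0:=v_{f_0}$ is defined. It satisfies $|v_0|\le C|\zeta|\sqrt\chi$ and

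$$v_0=L_Xf_0+Df_0\big(gf_0+Q(z,f_0,v_0)\big).$$

Differentiate this identity. By Lemma 1(a), the term containing $Dv_0$ on the right can be absorbed on the left. Then (16) gives $|Dv_0|\le C\sqrt\chi$. Consequently, the vector field $Q_0(z)=Q(z,f_0,v_0)$ satisfies

$$|Q_0|\le C|\zeta|^2\chi,\qquad|DQ_0|\le C|\zeta|\chi.$$

On $\mathcal B\setminus\gamma$ we have $\rho_0\le2s^{-m}$ and $|D\rho_0|\le Cs^{-m}/|\zeta|$. Hence

$$|\operatorname{div}(\rho_0Q_0)|\le C|\zeta|s^{-m}\chi\le C\delta(\rho_0-1).$$

Fix $\delta$ with $C\delta\le1$. Since $Y_{f_0}=X+gf_0+Q_0$, (15) gives

$$\operatorname{div}(\rho_0Y_{f_0})\ge\rho_0-1\quad\text{on }Z\setminus\gamma. \tag{17}$$

Near $\gamma$ we have $Y_{f_0}=X_\kappa+O(|\zeta|^2)$, so $L_{Y_{f_0}}S\le-\alpha S/2$ there.

**Step 3: making (17) strict.** Choose $R>\bar R$ with $\bar{\mathcal B}\subset\{E<R\}$, and take $\eta$ from Lemma 4. Apply Lemma 3 with $b=-\ell(\sigma_\eta,\omega_\eta)$, and subtract $(\sigma_\eta,\omega_\eta)$ from the resulting pair. Multiply the difference by a cutoff that vanishes on $\{s\le\frac12\}$ and equals one near $Z\setminus\mathcal B$.

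We obtain a pair $(\sigma,\omega)$ that vanishes on $\{s\le\frac12\}$, equals $-(\sigma_\eta,\omega_\eta)$ on $\{E\ge R\}$, and satisfies $\ell(\sigma,\omega)>0$ on $Z\setminus\mathcal B$. For small $\mu>0$, set

$$f=f_0+\mu\omega,\qquad\rho=\rho_0+\mu\sigma,\qquad\mathcal D_\mu=\operatorname{div}(\rho Y_f).$$

By Lemma 4(a), $f$ satisfies (6) and $\rho>0$. We claim that $\mathcal D_\mu>0$ on $Z\setminus\gamma$. On $\{0<s<\frac12\}$ this is (17). On $\{E\ge R\}$ it is Lemma 4(b), applied with $-\mu$.

It remains to consider the compact set $\{E\le R\}\setminus\{s<\frac12\}$. There $\mathcal D_\mu(z)$ is smooth in $(\mu,z)$, and $\mathcal D_0\ge0$. The zeros of $\mathcal D_0$ lie outside $\mathcal B$, where $f_0$ and $\rho_0-1$ vanish with all their derivatives. At these zeros,

$$\partial_\mu\mathcal D_\mu\big|_{\mu=0}=\ell(\sigma,\omega)>0.$$

For small $\mu$, therefore, $\mathcal D_\mu>\mathcal D_0\ge0$ on a fixed neighbourhood of the zeros. Outside that neighbourhood, $\mathcal D_\mu>0$ by continuity. This proves the claim.

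**Step 4: the closed loop.** Enforce $a=f(z)$ by Lemma 1. Both $f$ and $v_f$ vanish on $\gamma$, so $\hat\gamma\subset\Gamma$. Near $\hat\gamma$,

$$\dot e=Ae,\qquad\dot S\le-\tfrac\alpha2S+C\sqrt S\,|e|.$$

Adding to $S$ a large multiple of a quadratic Lyapunov function for $A$ proves local exponential stability.

Let $\tilde E=E-\mu\nu_\eta$. The difference $\tilde E-E$ is bounded, and $|\nabla\tilde E|\le C\langle p\rangle^2$. By Lemmas 1(c) and 4(b), along each solution $\frac d{dt}\tilde E\le C\exp(-t)$ whenever $E\ge R$. All solutions are therefore bounded.

If $z(t)$ has a limit point in $\gamma$, then the solution enters the basin of $\hat\gamma$, because $e\to0$. Otherwise $z(t)$ eventually stays in a compact subset of $Z\setminus\gamma$. Lemma 2, applied to a countable exhaustion of $Z\setminus\gamma$, rules this out for almost every initial state. ∎

### B. Proof of Theorem 2

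Fix $R>\bar R$ and take $\eta$ from Lemma 4. Choose a smooth function $\eta_+$ that vanishes for $E\le R$, is positive for $E>R$, equals $\exp(-1/(E-R))$ just above $R$, and equals $\eta$ for $E\ge R+1$.

Since $\eta_+'/\eta_+\to\infty$ as $E\downarrow R$, (11) gives $R_2\in(R,R+1)$ such that

$$\ell(\sigma_{\eta_+},\omega_{\eta_+})\ge0\quad\text{on }\{E\le R_2\}.$$

Fix $R_1\in(R,R_2)$. Apply Lemma 3 with $U=\{E<R+1\}$, $\mathcal B=\{R_2<E<R+1\}$ and $b=\max(0,E-R_2)$. This gives a pair $(\sigma_c,\omega_c)$, supported in $U$, with $\ell(\sigma_c,\omega_c)>0$ on $\{E\le R_2\}$. Scale this pair down so that

$$\eta_+W+y^{\mathsf T}\omega_c>0\quad\text{on }\{E\ge R_1\}.$$

For small $\mu>0$, put

$$f=\mu(\omega_{\eta_+}+\omega_c),\qquad\rho=1+\mu(\sigma_{\eta_+}+\sigma_c),\qquad\tilde E=E+\mu\nu_{\eta_+}.$$

Then Lemma 1 applies to $f$, $\rho>0$, and $|\tilde E-E|<(R_2-R_1)/4$. Using (11) and (12) on the compact set $\bar U$, and Lemma 4(b) outside it, we obtain

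$$\operatorname{div}(\rho Y_f)>0\ \text{ on }\{E\le R_2\},\qquad L_{Y_f}\tilde E>0\ \text{ on }\{E\ge R_1\}.$$

By Lemma 2, almost every solution has $E>R_2$ at arbitrarily large times. By Lemma 1(c),

$$\tfrac d{dt}\tilde E\ge L_{Y_f}\tilde E-C\exp(-t).$$

After a sufficiently late time at which $E>R_2$, such a solution cannot return to $E=R_1$. From then on, $\tilde E-C\exp(-t)$ is increasing. If it were bounded, $z(t)$ would stay in a compact set on which $L_{Y_f}\tilde E$ has a positive lower bound, which is impossible. Hence $E\to\infty$. ∎

### C. Proof of Theorem 3

Take tubular coordinates $(\xi,a)$ around the constraint set, with $\xi\in\mathbb T^d$, and put $v=\dot a$. Regularity of the VHC means that the unactuated momentum $p$ and $v$ are linear coordinates on the velocity fibres near $a=0$. It also allows $\dot v$ to be taken as the input.

With $z=(\xi,p)$, the derivative $\dot z$ does not involve the input. The component $\dot\xi$ is linear in $(p,v)$. The component $\dot p$ is a quadratic form in $(p,v)$ plus a function of $(\xi,a)$.

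Let $b(z)=\partial_v\dot z|_{a=v=0}$. Its $\xi$ component is independent of $p$, and its $p$ component is linear in $p$. The time-one map $\Psi_a$ of the vector field $b(\cdot)a$ is therefore globally defined and linear on fibres. The substitution $z=\Psi_a(\tilde z)$ removes the term $bv$. This gives (3), with the bounds (4) for small $|a|$.

The field $X$ preserves $E$ and the Liouville volume of the reduced Lagrangian. Take divergences and Jacobians with respect to this volume, and let $\bar R$ be the maximum of the reduced potential.

The construction of $\Gamma$ in Lemma 1, Lemmas 3 and 4, and Steps 1–3 of Section VI-A use only these facts and Assumption 1. In particular, they do not require the fields $g_i$ to be Hamiltonian. They give an $\varepsilon$-VNHC for which $\gamma$ is exponentially stable on $\Gamma$, with $\operatorname{div}(\rho Y_f)>0$ off $\gamma$ and $L_{Y_f}\tilde E<0$ at high energy. Solutions on $\Gamma$ are therefore bounded. The argument of Lemma 2, restricted to $e=0$, completes the proof as in Step 4. ∎

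## VII. Conclusion

For frictionless systems satisfying Assumption 1, one small VNHC can dissipate energy, regulate it, inject it without bound, or stabilize a chosen equilibrium or stabilizable closed orbit of the locked system. It does so from almost every state, without switching, and with any number of passive revolute joints. One hip motor suffices for a point-mass acrobot on a rope with any number of links.

Three limitations remain. First, Lemma 3 is not constructive, although its inequality is linear in the unknowns. We give no bounds on convergence time or torque, and the amplitude bound holds only after the transient toward $\Gamma$. Second, friction is excluded. Third, the targets are motions of the locked system or of a Lagrangian VHC. We do not know whether a VNHC can almost globally stabilize every feasible periodic motion that is locally stabilizable.
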